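# CHARACTERIZATION OF THE MATRICES OF DUAL QUADRATIC PROGRAMS WITH A GIVEN VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let a feasible pair of dual quadratic programs, convex or not, satisfy weak duality for every value of a right-hand side parameter, and let $f$ be its optimal value function. We determine all symmetric matrices that can underlie such a pair with the same $f$. Up to bordering by zeros, they are the matrices whose positive eigenvalues outnumber their negative eigenvalues by at least the largest rank of the Hessian of $f$. The main step shows that every convex quadratic program with $n$ parameters in its linear term and right-hand side can be rewritten with at most $n$ squared variables. The optimal value and solution set are unchanged wherever the program is solvable; no bound is given on the number of new constraints. The proof folds a finite union of $k$-dimensional affine subspaces into a single one by a piecewise isometry of the ambient space. We also show that deciding weak duality is coNP-complete, even for a matrix of rank two.

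AMS Subject Classifications: 90C20, 90C31, 15A63, 52B70

Key Words: Quadratic programming, duality, inertia, parametric programming, piecewise isometry

## 1. INTRODUCTION

For a parameter $x\in\mathbb R^n$, consider Dorn's dual quadratic programs [8]

$$\text{(1a)}\qquad \underset{z}{\text{Minimize}}\ \ \tfrac12 z^TQz+p^Tz\quad\text{subject to}\quad Az\le b+Bx$$

$$\text{(1b)}\qquad \underset{y,u}{\text{Maximize}}\ \ -\tfrac12 y^TQy-(b+Bx)^Tu\quad\text{subject to}\quad Qy+A^Tu+p=0,\ \ u\ge0$$

where $Q$ is any real symmetric matrix. We say that the pair is *in duality* if (1b) is feasible, (1a) is feasible for some $x$, and

$$\tfrac12 z^TQz+p^Tz\ \ge\ -\tfrac12 y^TQy-(b+Bx)^Tu \tag{2}$$

for every $x$ and all feasible $z$ and $(y,u)$. Then (1a) has a solution wherever it is feasible [9], and the Karush-Kuhn-Tucker conditions show that the two optimal values agree. We denote this value by $f(x)$, put $f(x)=+\infty$ where (1a) is infeasible, and say that the pair *realizes* $f$.

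Inequality (2) is automatic when $Q$ is positive semidefinite. Han and Mangasarian asked what duality reveals about $Q$, and obtained the following answer among others.

**1.1 Theorem** [10, Corollary 3.7] Fix $x$ and let (1a) and (1b) be feasible. Then $Q$ is positive semidefinite if and only if (2) holds at $x$ and $z^TQz=0$ implies $Qz=0$.

The last condition excludes indefinite matrices by itself. Yet such matrices do occur in duality, as in their example

$$\text{minimize}\quad z_1z_2\quad\text{subject to}\quad z_1\ge0,\ z_2\ge 0. \tag{3}$$

Here we drop the side condition and determine exactly what duality and the value function say about $Q$.

Every realized function $f$ turns out to be piecewise quadratic on a polyhedron. Let $\operatorname{rank}f$ be the largest rank of its Hessian, taken within the affine hull of its domain. Thus $\operatorname{rank}f\le n$. Let $n_+$ and $n_-$ be the numbers of positive and negative eigenvalues of $Q$. Theorem 4.2 states that a function realized by some pair is realized by a pair with matrix $Q$, bordered by zeros, if and only if

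$$n_+-n_-\ \ge\ \operatorname{rank}f. \tag{4}$$

The substantial half is sufficiency, and its force is already seen for convex programs. By Theorem 3.3, a convex quadratic program with $n$ parameters never needs more than $n$ squared variables, however large the rank of $Q$. For example, the function $\frac12\sum_{i=1}^m\max\{0,a_i^Tx\}^2$ on $\mathbb R^2$ is naturally written with $m$ squares, but it is the value function of a convex quadratic program with two. For indefinite pairs in duality, each negative eigenvalue can be cancelled against a positive one without changing $f$ (Corollary 4.3). These are existence results, and we give no bound on the number of constraints. Theorem 4.4 shows that duality is coNP-complete to recognize, even for the matrix of (3) bordered by zeros.

The piecewise structure of convex parametric programs is classical [2,17]. Dual representations of their value functions are studied in [1], and piecewise linear-quadratic functions are surveyed in [6]. Hempel, Goulart and Lygeros [11] reproduce continuous piecewise affine solution maps by parametric linear programs, which cannot preserve a curved value function. Ben-Tal and Nemirovski [3] use repeated reflections to replace a Euclidean norm by linear constraints, but only approximately. We know of no earlier exact reduction to the least possible rank.

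Our tool is geometric. Theorem 2.4 shows that $\mathbb R^N$ can be folded so that finitely many given $k$-dimensional affine subspaces all land in one. Zalgaller [19], Krat and Akopyan (see [13]) proved that a $k$-dimensional polyhedron has a piecewise linear map to $\mathbb R^k$ preserving the lengths of curves. Such a map can increase the straight-line distance between points of different faces, which is exactly what we must prevent. We borrow from that work the use of cones over Voronoi cells, and from Brehm [4] the step that adds one point at a time. The protecting tubes in Lemma 2.1 follow an idea from conforming Delaunay triangulation in three dimensions [5,14]. Theorem 2.4 is also a higher-dimensional relative of the fold-and-cut theorem [7], although we impose no ordering of layers and allow other points to land in the subspace.

We shall use the following standard fact.

**1.2 Theorem** [8,9] Let $Q$ be positive semidefinite and fix $x$. Then (2) holds. If either of (1a), (1b) is feasible with finite optimal value, then both have solutions and their optimal values are equal. The same holds when equality constraints with free multipliers are included.

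Throughout, $|\cdot|$ is the Euclidean norm and $d$ the Euclidean distance. Polyhedra are closed and convex. A map is *piecewise affine* if its domain is a finite union of polyhedra on each of which it is affine; such a map is continuous. If finitely many polyhedra have a polyhedron $X$ as their union, then those of dimension $\dim X$ already cover $X$.

Section 2 contains the geometry, Section 3 treats convex programs, and Section 4 treats arbitrary symmetric matrices.

## 2. FOLDING A UNION OF SUBSPACES

A *folding* of $\mathbb R^N$ is a map $\mathbb R^N\to\mathbb R^N$ that is an isometry on each of finitely many polyhedra covering $\mathbb R^N$. A composition of foldings is a folding. By subdividing segments, one sees that a folding never increases distances.

We first construct finite sets whose nearest-point maps respect given subspaces. Two cases are treated together. In the *Euclidean case*, $\Omega=\mathbb R^N$ and a *flat* is a nonempty affine subspace. In the *spherical case*, $\Omega$ is the unit sphere of $\mathbb R^N$ and a flat is a nonzero linear subspace.

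**2.1 Lemma** Let $\mathcal A$ be a finite family of flats, let $K\subset\Omega$ be compact, and let $Y\subset\Omega$ be finite and nonempty. There is a finite set $Z$ with $Y\subset Z\subset\Omega$ such that, for each $L\in\mathcal A$ and $x\in K\cap L$, every point of $Z$ nearest to $x$ lies in $L$.

**Proof** Enlarge $\mathcal A$ to contain every intersection of its members that is a flat. We shall choose radii $\rho_0>\rho_1>\dots>\rho_N>0$ in turn, and define closed sets by $Z_0=\Omega$ and

$$Z_{j+1}=\{z\in Z_j:\ d(z,M)\notin(0,\rho_j)\ \text{for every } M\in\mathcal A \text{ with }\dim M=j\}.$$

Any given point of $Z_j$ belongs to $Z_{j+1}$ once $\rho_j$ is small, so we can keep $Y$ in all these sets. We also require the following.

(a$_j$) If $M,L\in\mathcal A$, $\dim M=j$, $M\not\subset L$, and $z\in Z_j$ has distance at most $\rho_j$ from both $M$ and $L$, then $z\in M\cap L$.

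(b$_j$) If $L\in\mathcal A$ and $x\in K\cap L$, then every point of $Z_j$ nearest to $x$ lies in $L$.

Property (b$_0$) is trivial. Assume that $Z_j$ has been constructed. We show that (a$_j$) and (b$_{j+1}$) hold for all sufficiently small $\rho_j$.

Consider (a$_j$). If $M\cap L$ is not a flat, then $\max\{d(z,M),d(z,L)\}$ has a positive lower bound on $\Omega$. Otherwise $M\cap L$ is a member of $\mathcal A$ of some dimension $i<j$, and $d(z,M\cap L)$ is at most a constant times that maximum. For small $\rho_j$ we get $d(z,M\cap L)<\rho_i$, which forces $z\in M\cap L$ because $z\in Z_{i+1}$. This proves (a$_j$).

It follows that

$$M\cap Z_j\subset Z_{j+1}\qquad\text{for } M\in\mathcal A,\ \dim M\le j. \tag{5}$$

Indeed, by (a$_j$), a point of $M\cap Z_j$ within $\rho_j$ of a different $j$-dimensional member of $\mathcal A$ lies on that member.

Suppose that (b$_{j+1}$) fails along a sequence of values of $\rho_j$ tending to zero. After passing to a subsequence, we have a fixed $L\in\mathcal A$, points $x_\nu\in K\cap L$ converging to some $\bar x$, and points $z_\nu\notin L$ nearest to $x_\nu$ in the corresponding sets $Z_{j+1}$. Every point of $Z_j$ eventually belongs to these sets. Hence a subsequence of $z_\nu$ converges to a point $\bar z$ of $Z_j$ nearest to $\bar x$, and $\bar z\in L$ by (b$_j$).

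The point $\bar z$ lies on no $M\in\mathcal A$ with $\dim M<j$. Otherwise $d(z_\nu,M\cap L)\to0$, and the definition of $Z_j$ would give $z_\nu\in M\cap L$ for large $\nu$.

Call $M\in\mathcal A$ *active* if either $\dim M=i<j$ and $d(\bar z,M)=\rho_i$, or $\dim M=j$ and $\bar z\in M$. In a fixed neighborhood of $\bar z$ in $\Omega$, and for large $\nu$, membership in $Z_{j+1}$ depends only on the distances to the active flats.

The active flats form a chain and are contained in $L$. For an active $M$ of dimension $i<j$, property (a$_i$) and $\bar z\notin M$ show that $M$ lies in $L$ and in every active flat of dimension at least $i$. An active flat of dimension $j$ is unique and lies in $L$, because $\bar z$ is on no member of $\mathcal A$ of lower dimension.

Fix a large $\nu$. If no flat is active, then $z_\nu$ locally minimizes the distance to $x_\nu$ on $\Omega$. Thus $z_\nu=x_\nu$, or $z_\nu=\pm x_\nu$ in the spherical case, contradicting $z_\nu\notin L$.

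Otherwise let $M$ be the largest active flat. Write $x_\nu=x'+x''$ and $z_\nu=z'+z''$, where $x'$ and $z'$ are the orthogonal projections on $M$.

If $x''=0$, then by (b$_j$) and (5) the points of $Z_j$ nearest to $x_\nu$ lie in $M\cap Z_{j+1}$. So $z_\nu$ is one of them and lies in $M\subset L$, a contradiction.

If $x''\ne0$, consider the points $z'+y$ with $y\perp M$ and $|y|=|z''|$. They lie in $\Omega$ and have the same distances as $z_\nu$ to all active flats. Those close to $z_\nu$ therefore lie in $Z_{j+1}$. Hence $z''$ locally maximizes $\langle x'',y\rangle$ over these $y$, and so $z''$ is a multiple of $x''$. Since $z'\in L$ and $x''$ is parallel to $L$, we again obtain $z_\nu\in L$. This proves (b$_{j+1}$).

Finally put $Z^*=Z_{N+1}$. For $L\in\mathcal A$, the set $Z^*\setminus L$ is closed, because its points have distance at least $\rho_N$ from $L$. By (b$_{N+1}$), each $x\in K\cap L$ has a point $z\in Z^*$ with $|x-z|<d(x,Z^*\setminus L)$. The same $z$ serves in a neighborhood of $x$. By compactness, finitely many such points serve for all $L$ and $x$. Together with $Y$ they form $Z$. □

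Next we remove the compactness restriction in the Euclidean case.

**2.2 Lemma** For every finite family $\mathcal A$ of nonempty affine subspaces of $\mathbb R^N$, there is a finite nonempty set $Z$ such that, for each $L\in\mathcal A$ and $x\in L$, some point of $Z$ nearest to $x$ lies in $L$.

**Proof** We first find a polytope that is mapped into itself by the orthogonal projection on each $L\in\mathcal A$. Write $L=a+L_0$ with $L_0$ linear and $a\perp L_0$, and let $\pi$ be the projection on $L_0$.

Apply the spherical case of Lemma 2.1 to the nonzero spaces $L_0$, taking the whole sphere as the compact set and the signed coordinate vectors as $Y$. Call the resulting set $E$, and put $\beta(x)=\max_{e\in E}\langle e,x\rangle$. Then $\beta(x)>0$ for $x\ne0$. For $0\ne x\in L_0$, the maximum is attained only in $E\cap L_0$. Consequently $\beta(\pi x)\le\beta(x)$ for all $x$. By compactness there is also a $\theta\in[0,1)$, common to all $L$, such that

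$$\langle e,\pi x\rangle\le\theta\beta(\pi x)\qquad\text{for all } x\in\mathbb R^N,\ e\in E\setminus L_0 .$$

Let $K=\{x:\beta(x)\le t\}$ and $x\in K$. If $e\in E\cap L_0$, then $\langle e,a+\pi x\rangle=\langle e,x\rangle\le t$. If $e\in E\setminus L_0$, then $\langle e,a+\pi x\rangle\le|a|+\theta t$. So for large $t$ the polytope $K$ is invariant under all the projections.

Add the facet hyperplanes of $K$ to $\mathcal A$, and apply the Euclidean case of Lemma 2.1 to this $K$, obtaining a set $Z'$. If $z\in Z'$ is nearest to some $y\in K$, then $z\in K$. Otherwise the segment from $y$ to $z$ leaves $K$ through a facet hyperplane not containing $z$. This is impossible, since $z$ is also nearest to the exit point. Put $Z=Z'\cap K$.

Now let $x\in L$, and let $y$ be the point of $K$ nearest to $x$. Invariance of $K$ gives $y\in L$. A point $z\in Z'$ nearest to $y$ lies in $Z$, in $L$, and in every facet hyperplane through $y$. The vector $x-y$ is a combination of the normals of these hyperplanes, so $\langle x-y,z-y\rangle=0$. For every $z'\in Z$ we have $\langle x-y,z'-y\rangle\le0$, and therefore

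$$|x-z'|^2\ \ge\ |x-y|^2+|y-z'|^2\ \ge\ |x-y|^2+|y-z|^2=|x-z|^2 .\qquad\square$$

The next lemma is an explicit form of Brehm's extension step [4].

**2.3 Lemma**

(i) Let $E$ be a finite nonempty set of unit vectors in $\mathbb R^N$, and let $\beta(x)=\max_{e\in E}\langle e,x\rangle$. There is a positively homogeneous piecewise affine map $H:\mathbb R^N\to\mathbb R^{N-1}$ with $\beta(x)^2+|H(x)|^2=|x|^2$. The map $(\beta,H)$ is a folding.

(ii) For every finite nonempty $Z\subset\mathbb R^N$, there is a folding $H$ with $|H(x)|=d(x,Z)$.

**Proof** (i) For $E=\{e\}$, take the projection on $e^\perp\cong\mathbb R^{N-1}$. Suppose that $H$ works for $E$, and let $a\notin E$ be a unit vector. Put

$$\tau(x)=\max\Big\{0,\ \min_{e\in E}\frac{\langle a-e,x\rangle}{1-\langle e,a\rangle}\Big\},\qquad H'(x)=H(x-\tau(x)a).$$

If $\tau(x)=0$, then adding $a$ to $E$ does not change $\beta(x)$, and $H'(x)=H(x)$. If $\tau(x)>0$, the new maximum is $\langle a,x\rangle$. In that case $y=x-\tau(x)a$ satisfies $\langle a-e,y\rangle\ge0$ for all $e\in E$, with equality for some $e$. Hence $\beta(y)=\langle a,y\rangle$ and

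$$|H'(x)|^2=|y|^2-\langle a,y\rangle^2=|x|^2-\langle a,x\rangle^2 .$$

So $H'$ works for $E\cup\{a\}$. Since $(\beta,H)$ preserves norms, it is orthogonal on each full-dimensional piece.

(ii) We construct a piecewise affine map $J$ on $\mathbb R^N\times[0,\infty)$ with

$$|J(x,t)|=\min_{z\in Z}|x-tz|.$$

For $Z=\{z\}$, take $J(x,t)=x-tz$. To add a point $a\notin Z$, let $\ell_z(x,t)=2\langle a-z,x\rangle+t(|z|^2-|a|^2)$. Then

$$|x-tz|^2-|x-ta|^2=t\,\ell_z(x,t),\qquad \ell_z(a,1)=|a-z|^2 .$$

Put

$$\tau=\max\Big\{0,\ \min\Big\{t,\ \min_{z\in Z}\frac{\ell_z(x,t)}{|a-z|^2}\Big\}\Big\},\qquad J'(x,t)=J(x-\tau a,\,t-\tau).$$

If $\tau=0$, adding $a$ does not change the minimum. If $\tau>0$, the new minimum is $|x-ta|$. In that case, at $(y,t')=(x-\tau a,t-\tau)$, the numbers $t'$ and $\ell_z(y,t')$ are all nonnegative and one of them vanishes. So $|J(y,t')|=|y-t'a|=|x-ta|$, as required.

Set $H(x)=J(x,1)$. On each full-dimensional piece of a suitable subdivision, $H$ is affine and $|H(x)|^2=|x-z|^2$ for a fixed $z$. Its linear part there is thus orthogonal. □

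**2.4 Theorem** (Folding of subspaces) Let $S$ be a finite union of affine subspaces of $\mathbb R^N$ of dimension at most $k$, where $k\le N$. There is a folding $F$ of $\mathbb R^N$ with $F(S)\subset\mathbb R^k\times\{0\}$. If the subspaces are linear, $F$ can be chosen so that $|F(x)|=|x|$.

**Proof** First let the subspaces be linear. We use induction on $k$, the case $k=0$ being trivial. Choose $E$ by the spherical case of Lemma 2.1, with $K=\Omega$, and take $(\beta,H)$ from Lemma 2.3(i).

Each nonzero subspace $L$ of the family is covered by finitely many polyhedra of dimension $\dim L$, on each of which $H$ is affine and

$$|H(x)|^2=|x|^2-\langle e,x\rangle^2$$

for a fixed $e\in E\cap L$. The affine extension of $H$ from such a piece to $L$ satisfies the same identity. It therefore vanishes at $0$ and at $e$, and its image is a linear subspace of dimension at most $k-1$. By induction, a norm-preserving folding $F'$ of $\mathbb R^{N-1}$ maps $H(S)$ into $\mathbb R^{k-1}\times\{0\}$. Take $F=(\beta,F'\circ H)$.

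For affine subspaces, choose $Z$ by Lemma 2.2 and $H$ by Lemma 2.3(ii). Each $L$ is covered by finitely many polyhedra of dimension $\dim L$, on each of which $H$ is affine and $|H(x)|^2=|x-z|^2$ for a fixed $z\in L$. The affine extension to $L$ vanishes at $z$, so its image is a linear subspace of dimension at most $k$. Apply the linear case to these subspaces, and compose with $H$. □

## 3. CONVEX QUADRATIC PROGRAMS

A folding lets us replace $N$ squares by $k$ squares, exactly on $S$ and with an overestimate elsewhere.

**3.1 Theorem** (Majorants of low rank) Let $S$ be as in Theorem 2.4. There is a polyhedron $P\subset\mathbb R^N\times\mathbb R^k\times\mathbb R$ such that

$$\tfrac12|w|^2+r\ \ge\ \tfrac12|s|^2\qquad\text{for all }(s,w,r)\in P, \tag{6}$$

and each $s\in S$ occurs in a point of $P$ at which equality holds. If the subspaces are linear, we may take $r=0$ throughout $P$.

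**Proof** Regard the folding of Theorem 2.4 as a map $F:S\to\mathbb R^k$. The function $r(s)=\frac12|s|^2-\frac12|F(s)|^2$ is affine on each piece on which $F$ is an isometry. So the set $\{(s,F(s),r(s)):s\in S\}$ is a finite union of polyhedra, and equality holds in (6) on it. Its closed convex hull $P$ is a polyhedron [16, Theorem 19.6].

For a convex combination $(s,w,r)=\sum_i\lambda_i(s_i,F(s_i),r(s_i))$, expansion gives

$$\tfrac12|w|^2+r-\tfrac12|s|^2=\tfrac14\sum_{i,j}\lambda_i\lambda_j\big(|s_i-s_j|^2-|F(s_i)-F(s_j)|^2\big).$$

This is nonnegative because $F$ does not increase distances. Inequality (6) follows by continuity. In the linear case $r(s)=0$. □

We now allow the parameter to enter the objective as well. Let $Q=R^TR$, where $R$ has $N=\operatorname{rank}Q$ rows, and consider

$$\underset{z}{\text{Minimize}}\ \ \tfrac12|Rz|^2+(p+Gx)^Tz\quad\text{subject to}\quad Az\le b+Bx. \tag{7}$$

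Let $X$ be the set of $x\in\mathbb R^n$ for which (7) has a solution, and assume that $X$ is nonempty. We record some standard facts.

**3.2 Lemma** The set $X$ is a polyhedron. For $x\in X$, the vector $s(x)=Rz$ is the same for all solutions $z$, and $s$ is piecewise affine.

If $G=0$, then (7) is infeasible outside $X$, and its value function $f$ differs from $\frac12|s|^2$ on $X$ by a piecewise affine function. In that case $\operatorname{rank}f$ is the largest rank of $s$ on a piece of dimension $\dim X$. In particular, $\operatorname{rank}f\le\operatorname{rank}Q$.

**Proof** By Theorem 1.2, $X$ is the set where (7) and its dual are both feasible, and this is a polyhedron. Strict convexity of $|\cdot|^2$ makes $Rz$ constant on each solution set. The Karush-Kuhn-Tucker conditions define a finite union of polyhedra in $(x,z,u)$. The graph of $s$ is a linear image of this union, so $s$ is piecewise affine.

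If $G=0$, dual feasibility does not depend on $x$. Also $p^Tz=f(x)-\frac12|s(x)|^2$ is constant on each solution set, and is piecewise affine by the same argument. Hence the Hessian of $f$ on a piece is $D^TD$, where $D$ is the derivative of $s$ there. □

**3.3 Theorem** (Reduction of rank) There are an integer $k\le n$ and a polyhedron $P$ such that, for every $x\in X$, the convex quadratic program

$$\begin{array}{ll}\underset{z,\ w\in\mathbb R^k,\ r\in\mathbb R}{\text{Minimize}}&\tfrac12|w|^2+r+(p+Gx)^Tz\\[2pt] \text{subject to}& Az\le b+Bx,\quad (Rz,w,r)\in P\end{array} \tag{8}$$

has the same optimal value and the same set of optimal $z$ as (7).

If $G=0$, the optimal values agree for all $x\in\mathbb R^n$ and we may take $k=\operatorname{rank}f$. No convex program of the form (1a) with value function $f$ has a matrix of smaller rank.

**Proof** Let $k$ be the largest rank of $s$ on a piece of dimension $\dim X$. Then $k\le\min\{n,N\}$, and $s(X)$ lies in a finite union $S$ of affine subspaces of dimension at most $k$. Take $P$ from Theorem 3.1.

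If $(z,w,r)$ is feasible for (8), then $z$ is feasible for (7), and by (6) the objective of (8) is at least that of (7). Conversely, every solution $z$ of (7) has $Rz\in S$, so it extends to a feasible point of (8) with the same objective value. This proves the first assertion. The others follow from Lemma 3.2. □

**3.4 Corollary** (Reduction of the number of variables) Let $G=0$ and $k=\operatorname{rank}f$.

(i) There is a polyhedron $P'\subset\mathbb R^n\times\mathbb R^k\times\mathbb R$ such that

$$f(x)=\min\{\tfrac12|w|^2+t:\ (x,w,t)\in P'\}. \tag{9}$$

(ii) If $Q$ is positive definite, there are a polyhedron $P''\subset\mathbb R^n\times\mathbb R^{k+1}$ and a constant $\gamma$ such that $f(x)=\gamma+\min\{\frac12|w|^2:(x,w)\in P''\}$.

**Proof** (i) Put $t=r+p^Tz$ in (8), and eliminate $z$ and $r$ by projection.

(ii) Write $p=R^Tc$. Up to a constant, the objective of (7) is $\frac12|(Rz+c,1)|^2$. At solutions, the vectors $(Rz+c,1)$ lie in finitely many linear subspaces of dimension at most $k+1$. Repeat the proof of Theorem 3.3 with the linear case of Theorem 3.1, and eliminate $z$. □

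## 4. QUADRATIC PROGRAMS WITH AN ARBITRARY SYMMETRIC MATRIX

We return to (1a) and (1b). Write $Q=R^TR-T^TT$, where $R$ has $n_+$ rows, $T$ has $n_-$ rows, and $z\mapsto(Rz,Tz)$ is onto. For $\zeta\in\mathbb R^{n_-}$, consider the convex program

$$\underset{z}{\text{Minimize}}\ \ \tfrac12|Rz|^2+p^Tz\quad\text{subject to}\quad Az\le b+Bx,\quad Tz=\zeta. \tag{10}$$

**4.1 Lemma** Fix $x$, and let (1a) have a solution, with optimal value $f(x)$. Then (2) holds at $x$ if and only if, for every $\zeta$, program (1a) has a solution with $Tz=\zeta$. In that case (10) has optimal value $f(x)+\frac12|\zeta|^2$.

**Proof** On the feasible set of (10), its objective is that of (1a) plus $\frac12|\zeta|^2$. So its optimal value is at least $f(x)+\frac12|\zeta|^2$. This bound is attained exactly when (1a) has a solution with $Tz=\zeta$.

The dual of (10) is to maximize $-\frac12|Ry|^2-(b+Bx)^Tu+\zeta^Tv$ subject to

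$$R^TRy-T^Tv+A^Tu+p=0,\qquad u\ge0 .$$

Here $y$ enters only through $Ry$, so we may require $Ty=v$. The constraints then become those of (1b), which are feasible by the Karush-Kuhn-Tucker conditions of (1a). If $g(y,u)$ denotes the objective of (1b), the objective becomes

$$g(y,u)+\tfrac12|\zeta|^2-\tfrac12|\zeta-Ty|^2. \tag{11}$$

If (2) holds, then (11) is at most $f(x)+\frac12|\zeta|^2$. By Theorem 1.2, program (10) has a solution whose value is at most this number, and hence equal to it.

Conversely, suppose that (10) has value $f(x)+\frac12|\zeta|^2$ for every $\zeta$. Given a feasible $(y,u)$, take $\zeta=Ty$. Weak duality for (10) and formula (11) give $g(y,u)\le f(x)$. □

In particular, taking $\zeta=0$ shows that every realized function is the value function of a convex quadratic program. By Lemma 3.2 it is piecewise quadratic on a polyhedron, so its rank is defined.

**4.2 Theorem** (Characterization of the underlying matrices) Let $f$ be realized by some pair in duality, and let $Q$ be any real symmetric matrix. Then $f$ is realized by a pair in duality with matrix $Q\oplus0$, for a zero block of some order, if and only if

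$$n_+-n_-\ \ge\ \operatorname{rank}f .$$

When this holds, a zero block of order one suffices.

**Proof** (Necessity) Apply Lemma 4.1 to the pair with matrix $Q\oplus0$. Regarded as a program with parameter $(x,\zeta)$, the convex program (10) has value function $f(x)+\frac12|\zeta|^2$ and a matrix of rank $n_+$. This value function has rank $\operatorname{rank}f+n_-$. Lemma 3.2 gives $\operatorname{rank}f+n_-\le n_+$.

(Sufficiency) Let $k=\operatorname{rank}f$. Since $f$ is the value function of a convex program, Corollary 3.4(i) gives the representation (9). By Theorem 1.2, that program and its dual are in duality. Adjoin to it, in separate variables:

- $n_-$ copies of (3);
- $n_+-n_--k$ unconstrained squares;
- as many unused variables as the nullity of $Q$.

The dual of (3) maximizes $-y_1y_2$ over $y\ge0$. Thus each adjoined program satisfies (2) and has primal and dual optimal value zero. The enlarged pair is therefore in duality and realizes $f$.

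Its matrix has the same inertia as $Q\oplus0$ with a zero block of order one. By Sylvester's law of inertia, an invertible linear change of the variables $z$ and $y$ turns it into that matrix. Such a change preserves (2) and the optimal values. □

**4.3 Corollary** (Cancellation, and positive semidefiniteness via duality) Let a pair with matrix $Q$ be in duality and realize $f$.

(i) We have $n_+\ge n_-$, and $f$ is the value function of a convex quadratic program with $n_+-n_-$ squared variables. If $n_+=n_-$, it is the value function of a linear program.

(ii) If $\operatorname{rank}Q\le\operatorname{rank}f+1$, then $Q$ is positive semidefinite. For every larger rank, $f$ is also realized with an indefinite matrix of that rank.

**Proof** For (i), apply the necessity part of Theorem 4.2 to $Q$, and the sufficiency part to the identity matrix of order $n_+-n_-$. For (ii), condition (4) reads $2n_-\le\operatorname{rank}Q-\operatorname{rank}f$. It forces $n_-=0$ when the right side is at most one, and permits $n_-=1$ otherwise. □

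Although the possible matrices are easy to describe, the pairs in duality are hard to recognize. Minimization is known to be NP-hard with one negative eigenvalue [15], and with a product of two linear functions as objective [12]. In the instances below, an optimal primal solution is known in advance.

**4.4 Theorem** (Recognition of duality) It is coNP-complete to decide whether a pair with rational data and no parameter is in duality. This holds even when $Q=\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus0$.

**Proof** Feasibility is decided by linear programming. Failure of (2) means that a quadratic function takes a negative value on a polyhedron, and this has a certificate of polynomial size [18]. So the problem is in coNP.

For hardness, take a graph with vertices $1,\dots,\nu$ and nonempty edge set $\mathcal E$, and an integer $c\ge1$. Deciding whether it has a cut of size at least $c$ is NP-complete. Let $m$ be the least integer with $2^m>4|\mathcal E|$, and put $l=(\nu+1)m$. Minimize

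$$\sum_{j=0}^{l-1}4^{-j-1}\big(t_{j+1}^2-(2t_j-1)^2\big)$$

subject to $t_{j+1}\ge|2t_j-1|$ for $0\le j<l$, and

$$\sum_{\{i,j\}\in\mathcal E}|t_{im}-t_{jm}|\ \le\ c-1+\tfrac12t_l . \tag{12}$$

One extra variable per edge makes the constraints linear. The quadratic part of the objective telescopes to

$$4^{-l}t_l^2-t_0^2=(2^{-l}t_l+t_0)(2^{-l}t_l-t_0).$$

So a rational change of variables gives the stated matrix. The constant term plays no role in duality.

The objective is nonnegative on the feasible set. It vanishes exactly on the feasible orbits of $\varphi(t)=|2t-1|$, and the constant orbit $t_j=1$ is one of them. By Lemma 4.1, the pair is in duality if and only if the orbit of every $t_0\in\mathbb R$ satisfies (12).

Suppose that all cuts have size at most $c-1$. If $t_1\le1$, then $t_j\in[0,1]$ for all $j\ge1$. The left side of (12) is convex, so on the unit cube it is at most $c-1$. If $t_1=1+\varepsilon$ with $\varepsilon>0$, then $t_j=1+2^{j-1}\varepsilon$ for $j\ge 1$, and the left side is at most $|\mathcal E|\,2^{\nu m}\varepsilon\le\frac12t_l$. Thus (12) always holds.

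Suppose instead that $\xi\in\{0,1\}^\nu$ defines a cut of size at least $c$. The map $\varphi^m$ sends each of $[0,2^{-m}]$ and $[1-2^{-m},1]$ onto $[0,1]$. Choosing preimages in turn gives an orbit in $[0,1]$ with $|t_{im}-\xi_i|\le2^{-m}$ for every $i$. For this orbit, the left side of (12) is at least $c-2|\mathcal E|\,2^{-m}>c-\frac12$, so (12) fails. □
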